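\documentclass[envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd,xspace}
\usepackage{hyperref}

\newcommand{\LTL}{\ensuremath{\mathrm{LTL}}\xspace}
\newcommand{\CTL}{\ensuremath{\mathrm{CTL}}\xspace}
\newcommand{\CTLs}{\ensuremath{\mathrm{CTL}^*}\xspace}
\newcommand{\hyltl}{\ensuremath{\mathrm{HyperLTL}}\xspace}
\newcommand{\hyctl}{\ensuremath{\mathrm{HyperCTL}^*}\xspace}
\newcommand{\teamltl}{\ensuremath{\mathrm{TeamLTL}}\xspace}
\newcommand{\teamor}{\ensuremath{\mathrm{TeamLTL}(\varovee)}\xspace}
\newcommand{\teamneg}{\ensuremath{\text{left-dc--}\mathrm{TeamLTL}({\sim})}\xspace}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\PBC}{\mathrm{PBC}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\bd}{\mathrm{bd}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\nx}{\mathrm{next}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
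\newcommand{\U}{\mathbin{\mathsf{U}}}

\begin{document}

\title{The Common Fragment of CTL* and HyperLTL over Finite Kripke Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A hyperproperty is a property of the set of traces of a system. Some hyperproperties can be stated in the branching-time logic \CTLs, and can therefore be checked on a single copy of the system. In this article we determine which ones, for finite Kripke structures without fairness constraints. We first show that a sentence of \CTLs, or even of \hyctl, has an equivalent in \hyltl if and only if it is invariant under trace equivalence. We then identify the common fragment of \CTLs and \hyltl as the Boolean closure of a family of team atoms that generalise bounded termination. Five alternations of trace quantifiers suffice for the whole fragment. Its universal part is exactly set-based asynchronous \teamltl with the Boolean disjunction, and its alternation-free part, which is not the whole fragment, is exactly the left-downward closed fragment of \teamltl with the Boolean negation. Finally, deciding whether a formula has an equivalent in \hyltl is 2EXPTIME-complete for \CTLs and EXPTIME-complete for \CTL.
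\end{abstract}

\section{Introduction}

Temporal specifications have long been written in two styles. Linear temporal logic (\LTL), proposed for verification by Pnueli~\cite{Pnueli77}, describes each execution of a system separately. The branching-time logics \CTL and \CTLs~\cite{EH86} also describe the choices available during an execution. Many requirements, notably in information flow security, fit neither style. They depend only on the set of traces of the system, yet cannot be checked one trace at a time. Clarkson and Schneider~\cite{CS10} call properties of sets of traces \emph{hyperproperties}. A simple example is the existence of a common bound on the running times of all terminating executions.

One way to specify hyperproperties is to quantify over named traces or paths, as in \hyltl and \hyctl~\cite{CFKMRS14}. Another is to evaluate \LTL-formulae on sets of traces, called teams, as in \teamltl~\cite{KMVZ18,KSV25}. Kontinen, Sandstr\"om and Virtema~\cite{KSV24} connected the two. Under the set-based asynchronous semantics, \teamltl with the Boolean disjunction defines the positive Boolean combinations of \hyltl-sentences with a single universal quantifier. The left-downward closed fragment of \teamltl with the Boolean negation defines all Boolean combinations of such sentences. The authors take this as a hint that the latter fragment is a natural one.

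Their theorems have a further consequence. A single trace quantifier can be read as a path quantifier, so both team logics lie in \CTLs as well as in \hyltl. Properties in this intersection are attractive. They do not depend on how the nondeterminism of a system is modelled, and each can be checked in time linear in the system, without composing it with copies of itself. Do the team logics exhaust the intersection? If they do not, what does, and can membership be decided?

Questions of this kind have been studied mainly for \LTL. Clarke and Draghicescu~\cite{CD88} showed that a \CTLs-formula has an equivalent in \LTL precisely when erasing its path quantifiers yields one. Common fragments of \LTL and variants of \CTL were investigated by Maidl~\cite{Maidl00}, Boja\'nczyk~\cite{Boj08} and Benerecetti et al.~\cite{BDMMP26}. The closest work to ours is that of Grumberg and Kurshan~\cite{GK94}. They introduced the \emph{equi-linear} formulae of \CTLs, which cannot separate structures with the same traces. They showed that fairness constraints affect their notions of linearity, and gave a syntactic characterisation within the universal fragment of \CTLs. For hyperproperties, the comparisons that we know of are separations. Secrecy is not definable in the $\mu$-calculus~\cite{ACZ06}, \hyltl is incomparable with \CTLs, and \hyctl is strictly stronger than both~\cite{CFKMRS14,BMP15,CFHH19}.

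\textbf{Our contribution.}
We answer the three questions for the usual inputs of model checking: finite Kripke structures with one initial state and no fairness constraints. All equivalences below are over this class.
\begin{itemize}
\item \hyltl is exactly the trace invariant fragment of \hyctl (Theorem~\ref{thm:hyctl}). In particular, the common fragment of \CTLs and \hyltl is equi-linear \CTLs.
\item This fragment is the Boolean closure of the \emph{boundedness atoms} of Definition~\ref{def:atom}, and its downward closed part is their positive Boolean closure (Theorem~\ref{thm:main}). However deeply its path quantifiers are nested, a formula of the fragment needs at most five quantifier alternations in \hyltl (Theorem~\ref{thm:alt}).
\item The two team logics of~\cite{KSV24} are the universal and the alternation-free part of the fragment, and they do not exhaust it (Theorem~\ref{thm:team}).
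\item A \CTLs-formula belongs to the fragment if and only if adding a one-bit prophecy variable to a system never changes its truth value (Theorem~\ref{thm:proph}). Membership is 2EXPTIME-complete for \CTLs and EXPTIME-complete for \CTL (Theorem~\ref{thm:dec}).
\end{itemize}

\section{Preliminaries}

Let $\mathrm{AP}$ be a finite set of propositions and $\Sigma=2^{\mathrm{AP}}$. A \emph{trace} is an element of $\Sigma^\omega$, and a \emph{team} is a set of traces. We write $t[i,j)$ for the factor of $t$ at the positions $k$ with $i\le k<j$, where $j=\infty$ is allowed.

A \emph{structure} $K=(W,R,\lambda,w_0)$ consists of a finite set of states $W$, an edge relation $R$ in which every state has a successor, a labelling $\lambda\colon W\to\Sigma$, and an initial state $w_0$. The team $\Tr(K)$ consists of the label sequences of the infinite paths from $w_0$. Teams of this form are called \emph{regular}. A regular team is nonempty, and its traces share their first letter. By K\"onig's lemma it is \emph{closed}: it contains every trace all of whose prefixes are prefixes of its members.

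\begin{definition}[Logics]
The state formulae $\psi$ and path formulae $\theta$ of \CTLs are given by
\[
\psi::=p\mid\neg\psi\mid\psi\vee\psi\mid\E\theta,\qquad
\theta::=\psi\mid\neg\theta\mid\theta\vee\theta\mid\X\theta\mid\theta\U\theta .
\]
The formula $\E\theta$ holds at a state if some infinite path from it satisfies $\theta$, and the other operators are read as in \LTL. A \CTLs-formula is a state formula, evaluated at $w_0$. Its \emph{depth} is the nesting depth of $\E$.

The formulae of \hyctl are given by
\[
\theta::=p_\pi\mid\neg\theta\mid\theta\vee\theta\mid\X\theta\mid\theta\U\theta\mid\exists\pi.\theta .
\]
They are evaluated at a position $i$, under an assignment of paths from $w_0$ to the variables. The atom $p_\pi$ refers to position $i$ of $\pi$, and the temporal operators advance $i$. A quantifier ranges over the paths that agree at positions $0,\dots,i$ with the path bound by the innermost enclosing quantifier, or over all paths from $w_0$ if there is none. A sentence is a closed formula with no temporal operator outside all quantifiers, evaluated at position $0$. We assume that no variable is bound twice.

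\hyltl consists of the prenex sentences, with quantifiers $\exists$ and $\forall$. Their quantifiers may be taken to range over $\Tr(K)$.
\end{definition}

Both \CTLs and \hyltl are fragments of \hyctl, and bisimilar structures satisfy the same \CTLs-formulae. A structure $K$ satisfies a formula of a team logic if $\Tr(K)$ does. Two formulae are \emph{equivalent} if the same structures satisfy them, and $\mathcal L\cap\mathcal L'$ denotes the properties definable in both $\mathcal L$ and $\mathcal L'$. A formula $\varphi$ is \emph{trace invariant} if structures with the same traces agree on it. It is \emph{downward closed} if $K'\models\varphi$ and $\Tr(K)\subseteq\Tr(K')$ imply $K\models\varphi$.

We write $\BC(\mathcal L)$ and $\PBC(\mathcal L)$ for the Boolean and the positive Boolean closure of $\mathcal L$. The fragment $\forall^*\hyltl$ has only universal quantifiers, and $\forall\hyltl$ has a single one. We call the sentences of $\BC(\forall^*\hyltl)$ \emph{alternation-free}.

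The logic \teamor is set-based asynchronous \teamltl with the Boolean disjunction $\varovee$. The logic \teamneg also has the Boolean negation $\sim$, which may not occur under $\G$ or in the left argument of $\U$. We use these logics only through the following result.

\begin{theorem}[\cite{KSV24}]\label{thm:ksv}
$\teamor\equiv\PBC(\forall\hyltl)$, and this logic is contained in $\forall^*\hyltl$. Moreover, $\teamneg\equiv\BC(\forall\hyltl)$.
\end{theorem}

A language of finite or infinite words is \emph{first-order} if it is definable in $\mathrm{FO}[<]$. We write $u\equiv_q v$ if $u$ and $v$ satisfy the same sentences of quantifier rank at most $q$. The following facts are classical, see~\cite{Thomas90}. The second is Kamp's theorem~\cite{Kamp68,GPSS80}.

\begin{proposition}\label{prop:fo}
\begin{enumerate}
\item The relation $\equiv_q$ has finitely many classes, each definable with rank $q$. It is compatible with finite and infinite concatenation, and there is an $N\ge1$ with $w^N\equiv_q w^{N+1}$ for all finite words $w$.
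\item A set of infinite words is first-order if and only if it is definable in \LTL.
\item If $U\subseteq\Sigma^*$ and $V\subseteq\Sigma^+$ are first-order and $VV\subseteq V$, then $UV^\omega$ is first-order.
\end{enumerate}
\end{proposition}

We next define our atoms. They are instances of the boundedness conditions studied in the theory of regular cost functions~\cite{BC06,Col13}, although we need no results from that theory.

\begin{definition}[Boundedness atoms]\label{def:atom}
A \emph{chain} is a tuple $\tau=(U_1,V_1,\dots,U_m,V_m)$, $m\ge1$, of first-order subsets of $\Sigma^+$ such that $V_iV_i\subseteq V_i$ for all $i$. For $n\geq1$ let $\tau(n)=U_1V_1^n\cdots U_mV_m^n$. We define
\[
T\models\bd(\tau)\iff\text{for some $n\geq 1$, no trace of $T$ has a prefix in $\tau(n)$.}
\]
The logic $\PBC(\bd)$ is the closure of these atoms under $\wedge$ and $\varovee$. The logic $\BC(\bd)$ is also closed under $\sim$.
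\end{definition}

Note that $\tau(n+1)\subseteq\tau(n)$ and that the atoms are downward closed. On structures, $\bd(\emptyset,\Sigma^+)$ is always true and $\bd(\Sigma^+,\Sigma^+)$ is always false.

\begin{example}\label{ex:term}
Let $p$ indicate termination, let $A$ be the set of letters without $p$, and let $C=\Sigma\setminus A$. The atom $\bd(A^+,A^+,C,\Sigma^+)$ says that the terminating traces terminate within a common bound. A path that first meets $p$ after more than $|W|$ steps passes through a cycle before that. Hence the atom is equivalent to the \CTL-formula $\neg\E\G(\neg p\wedge\E\F p)$. It is also equivalent to
\[
\exists\pi.\forall\pi'.\ \F p_{\pi'}\to\bigl(\F p_\pi\wedge(\neg p_\pi\U p_{\pi'})\bigr).
\]
\end{example}

We close the section with a normal form and two constructions based on it. Unfolding $\theta\U\theta'$ to $\theta'\vee(\theta\wedge\X(\theta\U\theta'))$ turns a path formula into a Boolean combination of state formulae and $\X$-formulae. After passing to disjunctive normal form, the state formulae can be moved out of the enclosing $\E$. By induction on depth, every \CTLs-formula is thus equivalent to one in \emph{initial form}: a Boolean combination of propositions and formulae $\E\X\theta$. We call the latter its \emph{components}.

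Suppose that $K$ and $K'$ have the same initial label. Their \emph{sum} $K\oplus K'$ is their disjoint union with a new initial state, which has that label and the successors of both old initial states. Its team is $\Tr(K)\cup\Tr(K')$, and it satisfies $\E\X\theta$ if and only if $K$ or $K'$ does.

A \emph{fan} is a structure in which $w_0$ has no incoming edge and every other state has exactly one successor. Every nonempty finite set of ultimately periodic traces with a common first letter is the team of a fan. This includes all finite regular teams. For $\varphi$ in initial form, obtain $\varphi^{\lin}$ by erasing all path quantifiers of $\theta$ in each component $\E\X\theta$. Then $\varphi$ and $\varphi^{\lin}$ agree on fans, and $\varphi^{\lin}$ can be read as a sentence of $\BC(\forall\hyltl)$.

\section{Correspondence between \hyctl and \hyltl}

In this section we show that the only obstacle to translating \hyctl into \hyltl is the failure of trace invariance. The difficulty is that \hyltl cannot choose a position first and a trace afterwards. Finkbeiner and Zimmermann~\cite{FZ17} overcome this, for the purpose of satisfiability, by adding traces that encode positions. We cannot alter the team, so we use the positions that it already encodes.

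For traces $t,t'$ let $\delta(t,t')$ be the first position at which they differ, or $\infty$ if $t=t'$. The \emph{pointers} of a nonempty team $T$ are the elements of
\[
B(T)=\{\delta(t,t')\mid t,t'\in T\}.
\]
A \emph{basic formula} is an $\mathrm{FO}[<]$-formula about the traces assigned to finitely many trace variables, read as one word over a product alphabet. It may use pointer variables as parameters, but has no other free position variables. \emph{Pointer formulae} are built from basic formulae by Boolean connectives, quantifiers over $T$ and quantifiers over $B(T)$.

\begin{proposition}\label{prop:pointer}
On nonempty teams, every pointer sentence is effectively equivalent to a \hyltl-sentence. A prenex pointer sentence keeps its pattern of quantifier blocks.
\end{proposition}
\begin{proof}
Replace each pointer variable by two trace variables, quantified in the same way. Their first difference, and its absence, are first-order definable. Thus basic formulae become first-order sentences about the assigned traces, and then quantifier-free \hyltl-formulae by Proposition~\ref{prop:fo}(2). The usual prenex rules are sound on nonempty teams. \qed
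\end{proof}

\begin{theorem}\label{thm:hyctl}
Over finite structures, a \hyctl-sentence is equivalent to a \hyltl-sentence if and only if it is trace invariant. The translation is effective.
\end{theorem}
\begin{proof}
Every \hyltl-sentence is trace invariant. For the converse, call a structure \emph{deterministic} if distinct successors of a state have distinct labels. By the subset construction and closedness, every structure has the same traces as a deterministic one. It therefore suffices to translate an arbitrary \hyctl-sentence into a pointer sentence that agrees with it on deterministic structures. In such a structure we identify the paths from $w_0$ with the traces in its team $T$. Two paths agree up to a position if and only if their traces do.

Let $\nx(i)$ be the least pointer greater than $i$. It exists because $\infty\in B(T)$. A \emph{local form} is a Boolean combination of
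\begin{itemize}
\item first-order sentences $\alpha$, evaluated on the factor $[i,b)$ of the assigned traces, and
\item pointer formulae $\beta(b)$, which do not mention $i$.
\end{itemize}
It is evaluated at a position $i$ by putting $b=\nx(i)$. The function $\nx$ is definable with quantifiers over pointers. So for a local form $\gamma$, and $c$ a finite pointer or $0$, the statement that $\gamma$ holds at $c$ is a pointer formula. We denote it by $\gamma@c$, and let it be false for $c=\infty$.

We show by induction that every subformula in the scope of a quantifier has an equivalent local form. Atoms and Boolean connectives are immediate.

Suppose that $\theta_1$ and $\theta_2$ are given in local form. All $j\in[i,b)$ have $\nx(j)=b$. Once the truth values of the finitely many formulae $\beta(b)$ are fixed, the truth of $\theta_1$ and $\theta_2$ at such a $j$ is therefore a first-order property of the factor $[j,b)$. A case distinction over these truth values gives local forms for the statements
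\begin{align*}
\mathit{Step}&:\ i+1<b\text{ and $\theta_1$ holds at $i+1$},\\
\mathit{All}&:\ \text{$\theta_1$ holds throughout $[i,b)$},\\
\mathit{Reach}&:\ \text{$\theta_2$ holds at some $j\in[i,b)$, and $\theta_1$ holds throughout $[i,j)$}.
\end{align*}
Now $\X\theta_1$ has the local form $\mathit{Step}\vee(b=i+1\wedge\theta_1@b)$, where $b=i+1$ says that the factor has length one. The intervals $[c,\nx(c))$, for finite pointers $c\ge b$, partition the positions from $b$ on. Hence $\theta_1\U\theta_2$ has the local form
\[
\mathit{Reach}\vee\Bigl(\mathit{All}\wedge\exists c\,\bigl(b\le c<\infty\wedge\mathit{Reach}@c\wedge\forall c'\,(b\le c'<c\to\mathit{All}@c')\bigr)\Bigr).
\]

Next consider $\exists\pi.\theta$, where the innermost enclosing quantifier binds $\pi_0$. Write the local form of $\theta$ as $\bigvee_k(\alpha_k\wedge\beta_k(b))$. Since $\delta(\pi,\pi_0)$ is a pointer, it exceeds $i$ if and only if it is at least $b$. In that case $\pi$ and $\pi_0$ coincide on $[i,b)$. So $\exists\pi.\theta$ has the local form
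\[
\bigvee_k\Bigl(\alpha_k[\pi:=\pi_0]\wedge\exists\pi\,\bigl(\delta(\pi,\pi_0)\ge b\wedge\beta_k(b)\bigr)\Bigr).
\]

Finally, a sentence is a Boolean combination of formulae $\exists\pi.\theta$ with no enclosing quantifier. We replace each of them by $\exists\pi\,(\theta@0)$ and apply Proposition~\ref{prop:pointer}. \qed
\end{proof}

\section{Correspondence between \CTLs and Boundedness Atoms}

By Theorem~\ref{thm:hyctl}, $\CTLs\cap\hyltl$ consists of the trace invariant properties of \CTLs. We now give this fragment a syntax. We first translate the atoms into \CTLs. We then prove two propositions that limit what a \CTLs-formula can observe, and derive the converse from them.

A structure is regarded as a nondeterministic automaton in which every edge leaving $w$ reads $\lambda(w)$.

\begin{proposition}\label{prop:pump}
Let $\tau=(U_1,V_1,\dots,U_m,V_m)$ be a chain. Let $x_0$ be a state of a finite automaton from which, for every $n$, some word of $\tau(n)$ can be read. Then there are states $x_1,\dots,x_m$ and words
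\[
u_1\in U_1V_1,\qquad u_i\in V_{i-1}U_iV_i\ \ (1<i\le m),\qquad v_i\in V_i\ \ (1\le i\le m)
\]
such that $u_i$ leads from $x_{i-1}$ to $x_i$, and $v_i$ leads from $x_i$ to itself.
\end{proposition}
\begin{proof}
Let $n$ be the number of states plus two, and take a run on a word of $\tau(n)$. Inside the block $V_i^n$, two of the $n-1$ boundaries between factors carry the same state $x_i$. They cut the block into three words, all in $V_i$ because $V_iV_i\subseteq V_i$. Let $v_i$ be the middle one, and attach the other two to the neighbouring words. \qed
\end{proof}

\begin{proposition}\label{prop:toctl}
Every boundedness atom is equivalent to a \CTLs-formula.
\end{proposition}
\begin{proof}
Let $\psi$ be a state formula, and let $U,V\subseteq\Sigma^+$ be first-order with $VV\subseteq V$. Let $\langle U\rangle\psi$ say that some word of $U$ leads from the current state to a state satisfying $\psi$. Let $\Omega(V,\psi)$ say that the current state begins an infinite sequence of states satisfying $\psi$, each leading to the next by a word of $V$.

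Both statements are expressible in \CTLs. To see this, treat $\psi$ as an extra proposition and apply Proposition~\ref{prop:fo}(2). For $\Omega$ the path condition is $\hat V^\omega$, where $\hat V$ consists of the annotated words of $V$ whose first position carries $\psi$. This condition is first-order by Proposition~\ref{prop:fo}(3).

Given a chain, put $\psi_{m+1}=\top$ and $\psi_i=\langle U_i\rangle\,\Omega(V_i,\langle V_i\rangle\psi_{i+1})$. We show by downward induction that $\psi_i$ holds at $x$ if and only if, for every $n$, a word of $U_iV_i^n\cdots U_mV_m^n$ can be read from $x$.

If $\psi_i$ holds, read the word of $U_i$, follow $n-1$ steps of the sequence given by $\Omega$, and then use $\langle V_i\rangle\psi_{i+1}$. Conversely, Proposition~\ref{prop:pump} gives states
\[
x\xrightarrow{U_i}y\xrightarrow{V_i}z\xrightarrow{V_i}z\xrightarrow{V_i}y'
\]
such that the rest of the chain can be read from $y'$ for every $n$. (For $i=m$ take $y'=z$.) Thus $y'$ satisfies $\psi_{i+1}$. Both $y$ and $z$ satisfy $\langle V_i\rangle\psi_{i+1}$, so the sequence $y,z,z,\dots$ witnesses $\Omega$.

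Hence $\bd(\tau)$ is equivalent to $\neg\psi_1$. \qed
\end{proof}

A \emph{word graph} is a finite directed graph with an initial vertex, in which every vertex has a successor and carries a nonempty word. It represents the structure obtained by expanding each vertex into a line of states that spells its word. Each edge then joins the last state of one line to the first state of another. Two word graphs are \emph{$q$-similar} if they have the same underlying graph and corresponding words are $\equiv_q$-equivalent.

\begin{proposition}\label{prop:similar}
For every \CTLs-formula $\psi$ there is a $q$ such that $q$-similar word graphs agree on $\psi$.
\end{proposition}
\begin{proof}
We prove a stronger claim by induction. There is a $q$ such that, for every word graph $G$ and vertex $x$, a single formula $\chi(i)$ of rank at most $q$ defines the positions satisfying $\psi$ in the word at $x$, in all word graphs $q$-similar to $G$. The proposition follows with $q+2$ in place of $q$, by evaluating $\chi$ at the first position.

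Only the case $\psi=\E\theta$ needs an argument. Let $q_0$ work for the maximal state subformulae of $\theta$, and annotate all positions with their truth values. On annotated paths, $\theta$ is expressed by a first-order sentence of some rank $q_1$. Put $q=q_0+q_1$.

The $\equiv_{q_1}$-class of the annotated word at any vertex is the same in all word graphs $q$-similar to $G$. Indeed, substituting the defining formulae for the annotations in a sentence of rank $q_1$ gives a sentence of rank at most $q$. A path from position $i$ of $x$ reads the annotated suffix from $i$, followed by the annotated words along a path of the underlying graph. By Proposition~\ref{prop:fo}(1), $\E\theta$ holds at $i$ if and only if the $\equiv_{q_1}$-class of that suffix lies in a certain set, which depends only on $G$ and $x$. The same substitution, with quantifiers relativised to positions from $i$ on, expresses this with rank at most $q$. \qed
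\end{proof}

A structure is \emph{$d$-layered} if $w_0$ has no incoming edge and the other states can be divided into at most $d$ ordered layers as follows. Every state has exactly one successor in its own layer, and all its other successors lie in lower layers.

A satisfiable \CTLs-formula need not have a layered model. However, every structure can be enlarged, without gaining traces, so that the formula cannot tell it from a layered one.

\begin{proposition}\label{prop:layer}
Let $\Gamma$ be a finite set of \CTLs-formulae of depth at most $d$, where $d\ge1$. For every structure $K$ there are a structure $M$ and a $d$-layered structure $F$ that agree on $\Gamma$ and satisfy $\Tr(F)\subseteq\Tr(M)=\Tr(K)$.
\end{proposition}
\begin{proof}
Assume that $\Gamma$ contains $\E\top$ and is closed under state subformulae. All graphs in this proof are finite, have no dead ends, and come with a map $h$ to $K$ that preserves labels and edges.

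We construct graphs $\emptyset=F_0\subseteq F_1\subseteq\dots\subseteq F_d$ by adding one layer at a time. A \emph{$k$-extension} is a graph that contains $F_k$ as an induced subgraph closed under successors, and in which every $x\notin F_k$ has an edge to every $y\in F_k$ with $(h(x),h(y))\in R$. We maintain the following invariant.
\begin{quote}
For each $\psi\in\Gamma$ of depth at most $k$, the truth of $\psi$ at a state $x\notin F_k$ of a $k$-extension depends only on $h(x)$, and not on the extension.
\end{quote}
This is clear for $k=0$. Note also that the truth of a formula at a state of $F_k$ never depends on the extension.

Given $F_k$, let $M_k$ be the $k$-extension whose part outside $F_k$ is $K$ itself. For each $v\in W$ and each $\E\theta\in\Gamma$ of depth at most $k+1$ that holds at $v$ in $M_k$, choose an ultimately periodic witnessing path. One exists because the witnesses form a nonempty $\omega$-regular set. The part of the witness in $K$ is either all of it or a finite prefix. In both cases we can fix an ultimately periodic path $\sigma$ of $K$ that begins with this part.

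The new layer consists of fresh states, one for each of the finitely many suffixes of the paths $\sigma$. The map $h$ sends a suffix to its first state. A suffix has an edge to its own tail, and it has the edges to $F_k$ required in a $k$-extension. This defines $F_{k+1}$. Every $(k+1)$-extension is then also a $k$-extension.

Let $x\notin F_{k+1}$ be a state of a $(k+1)$-extension, and let $\E\theta\in\Gamma$ have depth at most $k+1$. We show that $\E\theta$ holds at $x$ if and only if it holds at $h(x)$ in $M_k$. This gives the invariant for $k+1$.

Given a path from $x$, apply $h$ to its states outside $F_k$. The result is a path of $M_k$ from $h(x)$. By the invariant for $k$, the two paths agree at every position on the state subformulae of $\theta$, so they agree on $\theta$. Conversely, take the witness chosen for $h(x)$ and $\E\theta$, with its path $\sigma$. Replace its first state by $x$, and its other states in $K$ by the corresponding suffixes of $\sigma$. All the required edges are present. The resulting path is mapped back to the witness by the preceding construction, so it satisfies $\theta$.

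Let $M$ be $M_d$ with initial state $w_0$. It contains $K$ and maps to $K$, so $\Tr(M)=\Tr(K)$. Let $F$ consist of $F_d$ and a new initial state $r$ with $h(r)=w_0$, whose edges are those required in a $d$-extension. The state $r$ has a successor because $\E\top\in\Gamma$. Then $F$ is $d$-layered and maps to $K$. By the invariant it agrees with $M$ on $\Gamma$. \qed
\end{proof}

A \emph{$q$-pattern} of length $m\geq1$ is a tuple $P=(u_1,v_1,\dots,u_m,v_m)$ of nonempty words such that
\[
u_iv_i\equiv_q u_i,\qquad v_iv_i\equiv_q v_i,\qquad v_iu_{i+1}\equiv_q u_{i+1}
\]
whenever the indices are defined. Its \emph{type} is the tuple of the $\equiv_q$-classes of its words, which is a chain if $q\ge1$. We identify $P$ with the word graph that starts at $u_1$ and has the edges $u_i\to v_i$, $v_i\to v_i$ and $v_i\to u_{i+1}$. Thus
\[
\Tr(P)=\bigcup_{j\le m}u_1v_1^+\cdots u_{j-1}v_{j-1}^+u_jv_j^\omega .
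\]

\begin{proposition}\label{prop:pattern}
Let $q\ge1$.
\begin{enumerate}
\item The team of a $d$-layered structure is a finite union of teams of $q$-patterns of length at most $d$.
\item Let $\tau$ be the type of a $q$-pattern. A regular team $T$ violates $\bd(\tau)$ if and only if $\Tr(P)\subseteq T$ for some $q$-pattern $P$ of type $\tau$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Group the infinite paths from $w_0$ by the states at which they enter and leave the layers. Within a layer successors are unique, so the labels of the paths between a given entry and exit form a single word or a set $wv^*$. Hence the team is a finite union of sets $u_1v_1^*\cdots u_{m-1}v_{m-1}^*u_mv_m^\omega$ with $m\le d$ and all $v_i$ nonempty. With $N$ from Proposition~\ref{prop:fo}(1), substitute
\[
v^*=\bigcup_{j<3N}\{v^j\}\ \cup\ \bigcup_{j<N}v^{N+j}(v^N)^+v^N,
\qquad v^\omega=v^N(v^N)^\omega .
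\]
Distribute the unions and merge adjacent fixed words. Each resulting set has the form $u'_1{v'_1}^+\cdots u'_k{v'_k}^\omega$ for a $q$-pattern $P$ of length $k\le d$. Its closure is $\Tr(P)$, which is still contained in the team because the team is closed.

(2) The team of a pattern of type $\tau$ has prefixes in every $\tau(n)$. Conversely, apply Proposition~\ref{prop:pump} to a structure for $T$. The type of a $q$-pattern satisfies $U_iV_i\subseteq U_i$ and $V_{i-1}U_i\subseteq U_i$. So the words obtained form a $q$-pattern of type $\tau$, and all its traces label paths of the structure. \qed
\end{proof}

We can now prove the main correspondence.

\begin{theorem}\label{thm:main}
Over finite structures, $\CTLs\cap\hyltl\equiv\BC(\bd)$. The downward closed properties of \CTLs are exactly those definable in $\PBC(\bd)$. In both cases it suffices to use atoms whose chains are types of $q$-patterns, for one $q$ depending on the property.
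\end{theorem}
\begin{proof}
A formula of $\BC(\bd)$ is trace invariant. It lies in \CTLs by Proposition~\ref{prop:toctl}, and hence in \hyltl by Theorem~\ref{thm:hyctl}. A formula of $\PBC(\bd)$ is moreover downward closed.

Conversely, let $\varphi$ be a trace invariant \CTLs-formula in initial form. For a regular team $T$, write $T\models\varphi$ if the structures with team $T$ satisfy $\varphi$. Let $d\ge1$ bound the depth of $\varphi$, and let $q\ge2$ satisfy Proposition~\ref{prop:similar} for all components of $\varphi$.

For regular teams $T,T'$ with the same first letter, write $T\simeq T'$ if
\[
T\cup S\models\varphi\iff T'\cup S\models\varphi
\]
whenever $S$ is empty or is a regular team with that first letter. This is an equivalence relation, and it is compatible with finite unions of teams with the same first letter.

If $K$ and $K'$ have the same initial label and agree on the components of $\varphi$, then so do $K\oplus K''$ and $K'\oplus K''$. Hence $\Tr(K)\simeq\Tr(K')$. This has two consequences.
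\begin{enumerate}
\item[(a)] If $q$-patterns $P,P'$ have the same type, then $\Tr(P)\simeq\Tr(P')$. This follows from Proposition~\ref{prop:similar}, as $q\ge2$ ensures that the first letters agree.
\item[(b)] For every regular $T$ there are $q$-patterns $P_1,\dots,P_k$, $k\ge1$, of length at most $d$ with $\Tr(P_i)\subseteq T$ and $T\simeq\bigcup_i\Tr(P_i)$. This follows from Propositions~\ref{prop:layer} and~\ref{prop:pattern}(1).
\end{enumerate}

Let $\mathcal A$ be the finite set of atoms $\bd(\tau)$, where $\tau$ is the type of a $q$-pattern of length at most $d$. Let $\mathcal A(T)$ be the set of those that hold in $T$. We claim that for regular $T$ and $T'$,
\begin{equation}\label{eq:absorb}
\mathcal A(T')\subseteq\mathcal A(T)\quad\text{implies}\quad T\cup T'\simeq T'.
\end{equation}
Take $P_1,\dots,P_k$ for $T$ as in (b). By Proposition~\ref{prop:pattern}(2), $T$ violates the atom given by the type of $P_i$. Then so does $T'$, and $T'$ contains $\Tr(P_i')$ for some pattern $P'_i$ of the same type. In particular $T$ and $T'$ have the same first letter. By (a) and (b),
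\[
T\cup T'\ \simeq\ \bigcup_i\Tr(P_i)\cup T'\ \simeq\ \bigcup_i\Tr(P_i')\cup T'\ =\ T'.
\]

If $\mathcal A(T)=\mathcal A(T')$, then \eqref{eq:absorb} gives $T\simeq T\cup T'\simeq T'$, so $T$ and $T'$ agree on $\varphi$. Thus $\varphi$ is equivalent to a Boolean combination of the atoms in $\mathcal A$.

Suppose that $\varphi$ is downward closed, which implies trace invariance. If $T'\models\varphi$ and $\mathcal A(T')\subseteq\mathcal A(T)$, then $T\cup T'\models\varphi$ by \eqref{eq:absorb}, and so $T\models\varphi$. Hence $\varphi$ is equivalent to the Boolean disjunction of the finitely many formulae $\bigwedge\mathcal A(T')$ with $T'\models\varphi$. Here empty conjunctions and disjunctions stand for the truth constants. \qed
\end{proof}

The translation of Theorem~\ref{thm:hyctl} introduces new quantifier alternations at each level of nesting. For \CTLs, Theorem~\ref{thm:main} lets us avoid this. The idea is that one loop of a pattern can be lengthened while the next is shortened by the same amount. The remainder of the trace then stays in place, so \hyltl can compare it with the original. This allows each pair of consecutive loops to be checked separately.

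\begin{proposition}\label{prop:cut}
Let $V$ be an $\equiv_q$-class of finite words with $VV\subseteq V$. If a word $z$ has a suffix in $V$ and is a prefix of a word of $V$, then $z\in V$.
\end{proposition}
\begin{proof}
In the monoid $\Sigma^*/{\equiv_q}$, let $e=V$ and let $s$ be the class of $z$. Then $se=s$, and $st=e$ for some $t$. For $k\ge1$ we have $s^{k+1}t^{k+1}=s^ket^k=s^kt^k$, so $s^kt^k=e$ for all $k\geq1$. Choosing $N$ with $s^N=s^{N+1}$ gives $e=s^Nt^N=s^{N+1}t^N=se=s$. \qed
\end{proof}

\begin{theorem}\label{thm:alt}
Over finite structures, every trace invariant \CTLs-formula is equivalent to a Boolean combination of \hyltl-sentences with prefix $\exists^*\forall^*\exists^*\forall^*\exists^*$. Hence it is equivalent to a \hyltl-sentence with at most five quantifier alternations.
\end{theorem}
\begin{proof}
A team is finite if and only if its finite pointers are bounded. This is expressed by the pointer sentence $\exists a\forall b\,(b=\infty\vee b\le a<\infty)$. On finite regular teams a trace invariant formula $\varphi$ agrees with $\varphi^{\lin}$, since these are teams of fans. It remains to treat infinite regular teams $T$, which have arbitrarily large finite pointers.

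By Theorem~\ref{thm:main}, it suffices to express that $T$ violates $\bd(\tau)$, where $\tau=(U_1,V_1,\dots,U_m,V_m)$ is the type of a $q$-pattern. We use the sentence
\begin{equation}\label{eq:sigma}
\exists\pi_1\dots\exists\pi_m\Bigl(\pi_1\in U_1V_1^\omega\wedge
\bigwedge_{1\le j<m}\forall a\,\exists\pi\,\exists b\,\bigl(\mathit{Link}_j\wedge\forall\rho\,\exists\rho'\,\mathit{Splice}_j\bigr)\Bigr),
\end{equation}
where $a$ and $b$ range over finite pointers. The formula $\mathit{Link}_j$ says that there are positions $a\le i<k<l\le b$ with
\begin{gather*}
\pi[0,k)=\pi_j[0,k),\qquad \pi[i,k)\in V_j,\qquad \pi[k,l)\in U_{j+1},\\
\pi[l,\infty)=\pi_{j+1}[l,\infty)\in V_{j+1}^\omega .
\end{gather*}
The formula $\mathit{Splice}_j$ says that
\[
\rho[0,b)=\pi_{j+1}[0,b)\quad\text{implies}\quad\rho'=\pi[0,b)\,\rho[b,\infty).
\]
These are basic formulae by Proposition~\ref{prop:fo}(3). By Proposition~\ref{prop:pointer}, \eqref{eq:sigma} is equivalent to a \hyltl-sentence with the required prefix.

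Suppose that $T$ violates $\bd(\tau)$. The nonempty residuals $w^{-1}T=\{t\mid wt\in T\}$ are the states of a finite deterministic automaton that reads exactly the prefixes of traces of $T$. Applied to this automaton, Proposition~\ref{prop:pump} gives $u_j\in U_j$ and $v_j\in V_j$ such that $T_j=(u_1\cdots u_j)^{-1}T$ is nonempty and $v_j^{-1}T_j=T_j$. Replacing the $v_j$ by powers, we may assume that they all have the same length. Put
\[
\pi_j=u_1\cdots u_jv_j^\omega
\qquad\text{and, given $j$ and $a$,}\qquad
\pi=u_1\cdots u_jv_j^{a+1}u_{j+1}v_{j+1}^\omega .
\]
These traces lie in $T$ because $T$ is closed. Let $[i,k)$ be the last displayed copy of $v_j$ in $\pi$, and let $[k,l)$ be the following copy of $u_{j+1}$. Since $|v_j|=|v_{j+1}|$, we have $\pi_{j+1}[0,l)=u_1\cdots u_{j+1}v_{j+1}^{a+1}$. Thus $\pi[0,l)$ and $\pi_{j+1}[0,l)$ both have the residual $T_{j+1}$, and both traces continue with $v_{j+1}^\omega$. Let $b\ge l$ be any finite pointer. Then $\mathit{Link}_j$ holds. The words $\pi[0,b)$ and $\pi_{j+1}[0,b)$ have the same residual, which gives $\forall\rho\,\exists\rho'\,\mathit{Splice}_j$.

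Conversely, let $\pi_1,\dots,\pi_m$ witness \eqref{eq:sigma}, and fix $n\ge1$. We prove the following statement by downward induction on $j$.
\begin{quote}
If $\pi_j[c,\infty)\in V_j^\omega$ and $c'\in\mathbb N$, then some $t\in T$ agrees with $\pi_j$ on $[0,c')$ and is such that $t[c,\infty)$ has a prefix in $V_j^nU_{j+1}V_{j+1}^n\cdots U_mV_m^n$.
\end{quote}
For $j=m$ take $t=\pi_m$. For $j<m$, let $c=c_0<c_1<\cdots$ cut $\pi_j[c,\infty)$ into words of $V_j$. Choose a finite pointer $a\ge\max(c',c_{n-1})$, and obtain $\pi,b,i,k,l$ from \eqref{eq:sigma}.

The word $\pi_j[c_{n-1},k)$ has the suffix $\pi_j[i,k)\in V_j$. For large $r$ it is a prefix of $\pi_j[c_{n-1},c_r)\in V_j$. By Proposition~\ref{prop:cut} it lies in $V_j$. Therefore $\pi[c,l)\in V_j^nU_{j+1}$.

Apply the induction hypothesis to $\pi_{j+1}$, with $l$ and $b$ in place of $c$ and $c'$, and call the resulting trace $\rho$. By $\mathit{Splice}_j$, the trace $t=\pi[0,b)\rho[b,\infty)$ lies in $T$. The traces $\pi$, $\pi_{j+1}$ and $\rho$ agree on $[l,b)$, so $t=\pi[0,l)\rho[l,\infty)$. Since $c'\le k<l$, this trace is as required.

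Finally, choose $c$ with $\pi_1[0,c)\in U_1$ and $\pi_1[c,\infty)\in V_1^\omega$. The statement for $j=1$ and $c'=c$ gives a trace with a prefix in $\tau(n)$. As $n$ was arbitrary, $T$ violates $\bd(\tau)$.

For the last claim of the theorem, a Boolean combination of sentences with the stated prefix has a prenex form with six quantifier blocks. \qed
\end{proof}

\section{Correspondence with \teamltl}

We now locate the logics of Theorem~\ref{thm:ksv} inside the common fragment. The argument adapts the erasure of path quantifiers from~\cite{CD88}.

\begin{theorem}\label{thm:team}
Over finite structures,
\begin{align*}
\CTLs\cap\forall^*\hyltl&\equiv\teamor,\\
\CTLs\cap\BC(\forall^*\hyltl)&\equiv\teamneg .
\end{align*}
Both are strictly contained in $\CTLs\cap\hyltl$.
\end{theorem}
\begin{proof}
The inclusions from right to left follow from Theorem~\ref{thm:ksv}, as every $\forall\hyltl$-sentence can be read as a \CTLs-formula.

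Let $\varphi$ be a \CTLs-formula in initial form that is equivalent to an alternation-free sentence $\chi$, and let $K$ be a structure. Both $\chi$ and $\varphi^{\lin}$ are Boolean combinations of finitely many existential sentences. For each of these that holds in $K$, the witnessing tuples form a nonempty $\omega$-regular set, so we can choose ultimately periodic witnesses. Let $K_0$ be a fan whose team consists of these witnesses and one ultimately periodic trace of $K$. Then $K_0$ and $K$ agree on all the existential sentences concerned, and
\[
K\models\varphi\iff K_0\models\chi\iff K_0\models\varphi\iff K_0\models\varphi^{\lin}\iff K\models\varphi^{\lin}.
\]
Thus $\varphi$ is definable in $\BC(\forall\hyltl)$, and Theorem~\ref{thm:ksv} gives the second equivalence.

Suppose in addition that $\chi$ is universal, so that $\varphi$ is downward closed. Divide $\Sigma^\omega$ into finitely many \LTL-definable classes, according to the first letter and the truth values of the \LTL-formulae in $\varphi^{\lin}$. Let $\Theta(K)$ be the union of the classes that meet $\Tr(K)$. It determines whether $K\models\varphi$. If $K'\models\varphi$ and $\Tr(K)\subseteq\Theta(K')$, then $K\oplus K'$ is defined and $\Theta(K\oplus K')=\Theta(K')$. So $K\oplus K'\models\varphi$, and $K\models\varphi$ by downward closure. Hence $\varphi$ is equivalent to the disjunction of the finitely many sentences $\forall\pi.\,\pi\in\Theta(K')$ with $K'\models\varphi$. Theorem~\ref{thm:ksv} now gives the first equivalence.

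The property of Example~\ref{ex:term} holds in all fans, because their teams are finite. It fails in the two-state structure with team $\{\emptyset^\omega\}\cup\{\emptyset^n\{p\}^\omega\mid n\ge1\}$. We saw above that every structure agrees with some fan on a given alternation-free sentence. So this property is not alternation-free. \qed
\end{proof}

\begin{remark}
The strictness depends on the restriction to finite structures. If infinite structures of arbitrary branching are admitted, every structure has the same traces as a possibly infinite fan. A \CTLs-formula that is trace invariant on that larger class is therefore equivalent to $\varphi^{\lin}$.
\end{remark}

\section{Deciding Membership in the Common Fragment}

Trace invariance concerns pairs of structures that may look quite different. We reduce it to a condition on a single annotated structure. It is classical that history and prophecy variables together account for trace inclusion~\cite{AL91,LV95}. We show that one bit of prophecy at a time is enough.

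In this section we allow states without successors, provided that some infinite path starts at $w_0$. A state is \emph{live} if an infinite path starts at it. Traces and path quantifiers refer to infinite paths, so deleting the other states changes neither the team nor the truth of any \CTLs-formula.

\begin{definition}[Prophecy]
A \emph{prophecy} $P$ over $K$ consists of nonempty finite sets $P_v$ for $v\in W$, with $|P_{w_0}|=1$, and maps $f_{vw}\colon P_w\to P_v$ for $(v,w)\in R$. Its \emph{width} is $\max_v|P_v|$, and it is a \emph{one-bit} prophecy if its width is at most two.

The structure $K^P$ has the states $(v,x)$ with $x\in P_v$, labelled by $\lambda(v)$. Its edges are $(v,f_{vw}(y))\to(w,y)$ for $(v,w)\in R$ and $y\in P_w$. Its initial state is the unique state over $w_0$.
\end{definition}

Every finite path of $K$ from $w_0$ lifts to $K^P$: choose a value at its last state and propagate it backwards. By K\"onig's lemma, $\Tr(K^P)=\Tr(K)$. We say that $\varphi$ is \emph{invariant under} $P$ if $K$ and $K^P$ agree on $\varphi$. Live states of $K^P$ lie over live states of $K$, so it makes no difference to the following results whether $K$ may have dead ends.

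\begin{proposition}\label{prop:width}
A \CTLs-formula that is invariant under all one-bit prophecies is invariant under all prophecies.
\end{proposition}
\begin{proof}
We use induction on the width $n$ of a prophecy $P$ over $K$, and may assume $n\ge3$. Call a colouring $c\colon P_v\to\{0,1\}$ \emph{proper} if it is not constant or $|P_v|=1$.

Let $L$ have the states $(v,c)$ with $c$ proper, labelled by $\lambda(v)$, and take one state over $w_0$ as initial. Put an edge $(v,c)\to(w,c')$ if $(v,w)\in R$ and
\[
c'(y)=c'(y')\quad\text{implies}\quad c(f_{vw}(y))=c(f_{vw}(y'))\qquad\text{for all }y,y'\in P_w .
\]
For every $(v,c)$ and every successor $w$ of $v$, such a $c'$ exists. We take $c\circ f_{vw}$ if this is not constant, and any proper colouring otherwise. Hence forgetting the colouring is a bisimulation between $L$ and $K$. If we regard $P$ as a prophecy over $L$, forgetting the colouring is also a bisimulation between $L^P$ and $K^P$.

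We now add $P$ to $L$ in two steps, first the colour and then the value. Let $Q_{(v,c)}=c(P_v)$, with the maps $c'(y)\mapsto c(f_{vw}(y))$. These are well defined by the choice of edges, so $Q$ is a one-bit prophecy over $L$. Over $L^Q$ let $P'_{((v,c),b)}=c^{-1}(b)$, with the restrictions of the maps $f_{vw}$. By the definition of the edges of $L^Q$, these restrictions take values in the required sets. The width of $P'$ is less than $n$, since the colourings are proper.

The map $((v,c),x)\mapsto(((v,c),c(x)),x)$ is an isomorphism from $L^P$ to $(L^Q)^{P'}$. Therefore the formula has the same truth value in $K$, $L$, $L^Q$, $(L^Q)^{P'}$, $L^P$ and $K^P$. \qed
\end{proof}

\begin{theorem}\label{thm:proph}
Over finite structures, a \CTLs-formula is trace invariant if and only if it is invariant under all one-bit prophecies.
\end{theorem}
\begin{proof}
Prophecies preserve traces, which gives one direction. For the other, let $\Tr(K_1)=\Tr(K_2)$. By Proposition~\ref{prop:width}, it suffices to find prophecies that make the two structures bisimilar. We use the backward subset construction, as in~\cite{BT14}.

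Passing to bisimilar structures, assume that $K_1$ and $K_2$ are disjoint and that their initial states have no incoming edges. For $z\in\Sigma^+$, let $Z(z)$ be the set of non-initial states of $K_1$ and $K_2$ that begin a finite path with label sequence $z$. For a non-initial state $v$ let
\[
P_v=\{Z(z)\mid z\in\Sigma^+,\ v\in Z(z)\},\qquad f_{vw}(Z(z))=Z(\lambda(v)z).
\]
The set $P_v$ contains $Z(\lambda(v))$. The map is well defined, because $Z(\lambda(v)z)$ consists of the non-initial states with label $\lambda(v)$ and a successor in $Z(z)$. The initial states receive singletons and constant maps.

Relate the initial states of $K_1^P$ and $K_2^P$, and relate non-initial states $(v_1,Z)$ and $(v_2,Z)$ with the same second component. Related states have the same label. If $(v_1,Z)\to(w_1,Z')$, then every member of $Z$ has a successor in $Z'$. So $v_2$ has a successor $w_2\in Z'$, and $(v_2,Z)\to(w_2,Z')$.

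Now suppose that the initial state of $K_1^P$ has an edge to $(w_1,Z(z))$. Then the initial label followed by $z$ is a prefix of a trace of $K_1$, and hence of $K_2$. So the initial state of $K_2$ has a successor $w_2\in Z(z)$, which gives a matching edge. By symmetry the relation is a bisimulation. \qed
\end{proof}

For the complexity bounds we use alternating parity automata on transition systems. Their transitions are positive Boolean combinations of literals, states $s$, and moves $\Diamond s$ and $\Box s$. We rely on the following facts.
\begin{itemize}
\item On structures without dead ends, a \CTLs-formula translates into such an automaton in exponential time, and a \CTL-formula in polynomial time~\cite{KVW00}.
\item The automata are closed under Boolean operations with linear growth. Their emptiness is decidable in exponential time, and a nonempty automaton accepts a finite transition system~\cite{EJ99,Wilke01}.
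\item Satisfiability, equivalently over finite structures, is 2EXPTIME-hard for \CTLs~\cite{VS85} and EXPTIME-hard for \CTL~\cite{Emerson90}.
\end{itemize}

\begin{theorem}\label{thm:dec}
Deciding whether a given formula is equivalent to a \hyltl-sentence over finite structures is 2EXPTIME-complete for \CTLs and EXPTIME-complete for \CTL. Here $\mathrm{AP}$ is part of the input.
\end{theorem}
\begin{proof}
By Theorems~\ref{thm:hyctl} and~\ref{thm:proph}, we must decide whether $\varphi$ distinguishes some $K$ without dead ends from some $K^P$, where all $P_v\subseteq\{0,1\}$.

We may assume that $f_{vw}$ depends only on $w$. To achieve this, replace $K$ by the structure with the states $(w,g)$, for $g\colon P_w\to\{0,1\}$, and the edges $(v,g)\to(w,f_{vw})$. This changes $K$ and $K^P$ only up to bisimilarity. The prophecy is then an annotation of each state $w$ by a partial function $f_w$ from $\{0,1\}$ to $\{0,1\}$ with nonempty domain. We encode it by a fixed number of fresh propositions.

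An annotation defines a prophecy over the reachable part if and only if the domain at $w_0$ is a singleton and, along every reachable edge $(v,w)$, the range of $f_w$ lies in the domain of $f_v$. A fixed automaton checks this, together with the absence of dead ends. For $b\in\{0,1\}$, another fixed automaton $\mathit{live}_b$ checks at $w$ that $(w,b)$ is live in $K^P$, by guessing an infinite path and the bits along it.

Let $\mathfrak A$ be an automaton for $\varphi$. We define an automaton $\mathfrak A'$ with states $(s,b)$ that runs on the annotated structure and simulates $\mathfrak A$ on the live part of $K^P$. It starts with the unique bit at $w_0$, and keeps its bit as long as it does not move. In the transition of a state with bit $b$, the moves $\Diamond s$ and $\Box s$ are replaced by
\[
\Diamond\bigvee_{b'}\bigl(f(b')=b\wedge\mathit{live}_{b'}\wedge(s,b')\bigr)
\quad\text{and}\quad
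\Box\bigwedge_{b'}\bigl((f(b')=b\wedge\mathit{live}_{b'})\to(s,b')\bigr).
\]
Here $f$ is the annotation of the successor, $f(b')=b$ is false if $f(b')$ is undefined, and the implication uses the complement of $\mathit{live}_{b'}$. Priorities are inherited from $\mathfrak A$.

We obtain an automaton of size $O(|\mathfrak A|)$ that accepts the correctly annotated structures on which $\mathfrak A$ and $\mathfrak A'$ disagree. If it accepts any structure, it accepts a finite one. So it is empty if and only if $\varphi$ is invariant under one-bit prophecies. This gives both upper bounds.

For the lower bounds, take a formula $\psi$ and a fresh proposition $p$, and put
\[
\varphi=\E\X\psi\wedge\E\X(\E\X p\wedge\E\X\neg p).
\]
If $\psi$ is unsatisfiable, then so is $\varphi$, and $\varphi$ is trace invariant. Otherwise take a finite model of $\psi$ in which $p$ is always false, and make its initial state a successor of a new initial state $r$. Add two states with self-loops, labelled $\{p\}$ and $\emptyset$. We can connect $r$ to them through one common intermediate state labelled $\emptyset$, or through two separate such states. The two structures have the same traces, and only the first satisfies $\varphi$. Thus $\varphi$ is trace invariant if and only if $\psi$ is unsatisfiable. Both complexity classes are closed under complement, which completes the proof. \qed
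\end{proof}

\section{Conclusion}

We compared branching-time logics with \hyltl over finite Kripke structures. Every trace invariant property of \hyctl is already definable in \hyltl. The trace invariant properties of \CTLs are the Boolean combinations of boundedness atoms, and it is decidable whether a \CTLs-formula is one of them. This gives a syntax and a decision procedure for equi-linearity in full \CTLs. It also supports the view of~\cite{KSV24} that the left-downward closed fragment of \teamltl is natural, since that fragment is precisely what \CTLs shares with alternation-free \hyltl.

Several questions remain. We do not know whether five alternations are needed in Theorem~\ref{thm:alt}; Theorem~\ref{thm:team} shows only that at least one is. We have not tried to optimise the size of the translations, and it would be useful to know how much more succinct \CTLs is than \hyltl on their common fragment. Finally, our results do not address the questions of~\cite{KSV24} on \teamltl with unrestricted Boolean negation.

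\end{document}
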